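\documentclass[onecolumn]{autart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools,bm}
\usepackage{natbib}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Mstep}{M_{\mathrm{step}}}
\newcommand{\Mmeas}{M_{\mathrm{meas}}}
\newcommand{\Mlin}{M_{\mathrm{lin}}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}

\title{Model-Based Disturbance Rejection under a Time-Varying Uncertain Gain: A Bode Integral Bound for All Sampled-Data Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the best worst-case accuracy of sampled-data control of a disturbed integrator whose gain is known up to a relative error $\beta$ and may change at every sampling instant. The disturbance is generated by a linear model of order $p$ with bounded input, no zeros, and modes below the Nyquist frequency. We prove that a Bode-type integral determines the optimum over all causal controllers, including sliding-mode and adaptive ones, up to a factor $O(p)$ in the accuracy and a factor slightly above $\ee$ in $\beta$. A linear controller with $p$ states attains the upper bound. For an integrator-chain model, the accuracy $T^{p+1}D$ that is available with a known gain, sampling time $T$ and input bound $D$, must therefore be multiplied by $\Theta(p)^p$. For band-limited disturbances with oversampling ratio $\kappa$, the optimum lies between $(\beta/\ee)^\kappa TD$ and $\beta^\kappa TD$, up to factors polynomial in $\kappa$. The lower bounds also apply to gains that vary between the samples. For such gains, a nonlinear controller with a model-based hold attains the last two laws up to an absolute constant in the base and in the exponent, respectively.
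\end{abstract}

\end{frontmatter}

\section{Introduction}

Sliding-mode control tolerates two kinds of uncertainty at once: an unknown matched disturbance, and a time-varying control gain of which only bounds are known, see~\cite{Levant1993,Levant2003,Castillo2018}. In continuous time it removes the effect of both exactly. Under sampling an error remains, and the size of this error is the usual measure for comparing controllers.

Much is known about this error when the gain is known. \cite{SeeberAndritsch2025} found the best accuracy for Lipschitz disturbances and attained it with an implicit super-twisting controller. \cite{Zapf2026} obtained the optimal accuracy orders for a double integrator. \cite{Andritsch2026} embedded a linear disturbance model of arbitrary order $p$ in their robust exact sliding-mode controller (RESMC). For unit gain and a disturbance whose $p$-th derivative is bounded by $D$, they proved the accuracy $T^{p+1}D$, with constant one for every $p$. For a disturbance with bandwidth below $1/T$ this bound tends to zero as $p$ grows, at a fixed sampling time $T$. This suggests that a better model can replace faster sampling. However, the deadbeat loop behind the bound becomes unstable under a relative gain error of about $2^{-p-1}$ (Remark~\ref{rem:deadbeat}). The question is whether this is a weakness of one design or a limit for all controllers.

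Uncertain gains in discrete time have mainly been studied as a stabilization problem. \cite{Elia2001} and \cite{Fu2005} determined the largest sector of gains that admits a quadratic Lyapunov function, and \cite{Elia2005} treated linear controllers under random gains. For a scalar state, \cite{Ranade2019} computed the limit of arbitrary controllers under a random actuator gain. The work closest to our lower bound is that of \cite{Ding2019}, in which a scalar state is observed through a random gain. They showed that nonlinear controllers outperform linear ones and that all controllers fail if the state grows fast enough. They also pointed out that data-rate arguments do not apply directly, because one observation can carry unbounded information. For the same reason, the Bode-like bounds of \cite{Martins2008}, which require a channel of finite capacity, do not answer the question.

In this paper we show that a gain with relative uncertainty $\beta$ nevertheless limits every controller as if it received at most $\ln(\ee/\beta)$ nats per sample. If the gain changes only at the sampling instants, a linear controller realizes $\ln(1/\beta)$ nats. The problem is stated in Section~\ref{sec:problem}, and the plant is discretized exactly in Section~\ref{sec:disc}. The contributions are:
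\begin{itemize}
\item a linear controller with an explicit accuracy under such stepwise gains, for all uncoupled disturbance models without zeros and with modes below the Nyquist frequency (Section~\ref{sec:linear});
\item a lower bound for all causal controllers and the same models, which matches this accuracy up to a factor $O(p)$ and slightly more than one nat (Section~\ref{sec:limit});
\item as consequences, a factorial law for integrator chains, a largest admissible sampling time for unstable models, and an error floor for band-limited disturbances that no model order removes (Section~\ref{sec:consequences});
\item a controller for measurable gains, which for small $T$ also allows bidirectional coupling, and which in the integrator-chain case is optimal up to an absolute constant in the base of the factorial law (Section~\ref{sec:relay}).
\end{itemize}
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

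\textbf{Notation:}
Bold letters denote vectors and matrices, and $\bm I$ is the identity. We set $\sign 0=0$. The variable $z$ stands for the unit \emph{delay}, so $(Ay)_k=\sum_jA_jy_{k-j}$ for $A(z)=\sum_jA_jz^j$. Sequences are zero at negative indices unless defined there.

\section{Problem Description}\label{sec:problem}

We consider the plant and disturbance model of \cite{Andritsch2026} with zero reference and an uncertain gain,
\begin{align}
\dot\sigma&=a\sigma+b(t)\,(u+w),\qquad 0<b_m\le b(t)\le b_M,\label{eq:plant}\\
\dot{\bm\varphi}&=\bm S\bm\varphi+\bm f\sigma+\bm d\Delta(t),\qquad w=\bm\gamma^\top\bm\varphi.\label{eq:model}
\end{align}
Here $\bm\varphi\in\mathbb R^p$, $b_m<b_M$, and $\Delta$ is measurable with $|\Delta(t)|\le D$, $D>0$. As in that work, $w$ has relative degree $p$ with respect to $\Delta$. We scale $\Delta$ such that $\bm\gamma^\top\bm S^{p-1}\bm d=1$ and write $\chi(s)=\det(s\bm I-\bm S)=\prod_{i=1}^p(s-\lambda_i)$. Three special cases are used.
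\begin{itemize}
\item In the \emph{uncoupled case}, $a=0$ and $\bm f=\bm0$. Then $\chi(\mathrm d/\mathrm dt)w=\Delta$ with arbitrary initial values.
\item The \emph{nominal case} is the uncoupled case with $\chi(s)=s^p$, i.e., $|w^{(p)}|\le D$.
\item In the \emph{band-limited case}, $a=0$ and \eqref{eq:model} is dropped. Instead, $w$ is any function on $\mathbb R$ with $|w|\le D$ and spectrum in $[-\Omega,\Omega]$. The oversampling ratio is $\kappa=\pi/(\Omega T)\ge1$.
\end{itemize}
The gain uncertainty is described by
\begin{align}
\beta=\frac{b_M-b_m}{b_M+b_m},\qquad b_0=\frac{2b_mb_M}{b_m+b_M},\qquad L=\ln\frac1\beta ,
\end{align}
so that $b\in[b_m,b_M]$ is equivalent to $|b_0/b-1|\le\beta$. A gain is called \emph{stepwise} if it is constant on each interval $[kT,(k+1)T)$.

Let $\sigma_k=\sigma(kT)$. A \emph{controller} is any sequence of maps that assign to $(\sigma_0,\dots,\sigma_k)$ an integrable input on $[kT,(k+1)T)$. No continuity, memory bound or particular hold element is assumed. The controller has \emph{accuracy} $M$ if $\limsup_k|\sigma_k|\le M$ for all initial states, disturbances and admissible gains. The infimum of all accuracies is denoted by $\Mstep$ for stepwise gains and by $\Mmeas$ for measurable gains.

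The accuracy is \emph{uniform} if $\limsup_k\sup|\sigma_k|\le M$, with the supremum taken over the disturbances, the gains and any bounded set of initial states. We denote by $\Mlin$ the infimum of the uniform accuracies of linear, possibly time-varying, controllers under stepwise gains. Clearly $\Mstep\le\Mmeas$ and $\Mstep\le\Mlin$.

\subsection{The Bode Integral}

In Sections~\ref{sec:disc}--\ref{sec:limit}, the model is uncoupled and its modes lie below the Nyquist frequency,
\begin{align}\label{eq:nyquist}
|\operatorname{Im}\lambda_i|\,T<\pi,\qquad i=1,\dots,p.
\end{align}
Let $h=T\sum_i\max\{\operatorname{Re}\lambda_i,0\}$. For $0<x<\ee^{-h}$, define $E(x)$ as the solution $E>0$ of
\begin{align}\label{eq:bode}
h+\frac{T}{2\pi}\int_0^{\pi/T}\ln\Big(1+\frac{1}{x^2E^2|\chi(\ii\omega)|^2}\Big)\dd\omega=\ln\frac1x .
\end{align}
The left-hand side decreases strictly from $\infty$ to $h$ as $E$ grows, so the solution is unique. For $x\ge\ee^{-h}$ we set $E(x)=\infty$. We will show that the best accuracy is essentially $b_0TD\,E(x)$ with $x$ between $\beta/\ee$ and $\beta$.

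\section{Plant Discretization}\label{sec:disc}

Measuring time in units of $T$ and $\sigma$ in units of $b_0T$ replaces $\chi(s)$ by $T^p\chi(s/T)$ and $D$ by $T^pD$. This leaves $h$ and $E(x)D$ unchanged. Up to the end of Section~\ref{sec:limit} we therefore take $T=b_0=1$, except in the statements of theorems and corollaries. We also admit $p=0$, meaning $\chi=1$ and $w=\Delta$.

Let $u_k$ and $w_k$ be the means of $u$ and $w$ on $[k,k+1]$, and let $v_k=\sigma_{k+1}-\sigma_k$. For a stepwise gain, \eqref{eq:plant} gives
\begin{align}\label{eq:channel}
u_k+w_k=(1+\theta_k)v_k,\qquad|\theta_k|\le\beta,
\end{align}
where $\theta_k=1/b(k)-1$. Every such sequence $\theta_k$ belongs to an admissible gain.

Put $\lambda_0=0$ and $A(z)=\prod_{i=1}^p(1-\ee^{\lambda_i}z)$. By Jensen's formula, the mean of $\ln|A|$ on the unit circle is $h$. Let $B$ be the convolution of the functions $\ee^{\lambda_it}\bm1_{[0,1]}(t)$, $i=0,\dots,p$. It is real, supported in $[0,p+1]$, and has the Laplace transform
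\begin{align}\label{eq:Bhat}
\hat B(s)=\prod_{i=0}^p\frac{1-\ee^{\lambda_i-s}}{s-\lambda_i}=\frac{1-\ee^{-s}}{s}\,\frac{A(\ee^{-s})}{\chi(s)} .
\end{align}
Its zeros are $\lambda_i+2\pi\ii l$ with integers $l\ne0$. Hence $\hat B(\lambda_i)\neq0$ by~\eqref{eq:nyquist}. In $L^2(0,1)$, define $N_j(t)=B(j+t)$, $\Delta_k(t)=\Delta(k+1-t)$, and the vector-valued polynomial $N(z)=\sum_{j=0}^pN_jz^j$.

\begin{lem}\label{lem:disc}
The sampled disturbance has the following properties.
\begin{enumerate}
\item[(P1)] For $k\ge p$, $(Aw)_k=(B*\Delta)(k+1)=\sum_j\langle N_j,\Delta_{k-j}\rangle$.
\item[(P2)] $A$ and $N$ have no common zero, and $\|N(\ee^{-\ii\omega})\|\,|\chi(\ii\omega)|\le|A(\ee^{-\ii\omega})|$ for $|\omega|\le\pi$.
\item[(P3)] For each $\Delta$, the affine map $\bm\varphi(0)\mapsto(w_0,\dots,w_{p-1})$ is bijective.
\end{enumerate}
\end{lem}
\begin{pf}
Property (P1) follows by applying the identity $g(t)-\ee^\lambda g(t-1)=\int_0^1\ee^{\lambda s}(\dot g-\lambda g)(t-s)\dd s$ once for each of $\lambda_1,\dots,\lambda_p$ and then averaging over $[k,k+1]$.

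We have $\int_0^1N(\ee^{-s})(t)\,\ee^{-st}\dd t=\hat B(s)$. Thus $N$ does not vanish at the zeros $\ee^{-\lambda_i}$ of $A$, and Parseval's identity gives $\|N(\ee^{-\ii\omega})\|^2=\sum_l|\hat B(\ii\omega_l)|^2$ with $\omega_l=\omega+2\pi l$. Since $\sum_l|1-\ee^{-\ii\omega}|^2/\omega_l^2=1$, property (P2) follows from~\eqref{eq:Bhat} once $|\chi(\ii\omega_l)|\ge|\chi(\ii\omega)|$ is shown for $l\neq0$. For the factor of a real root this is clear from $|\omega_l|\ge|\omega|$. For the factor of a pair of roots $x\pm\ii y$, the squared moduli differ by
\[
(\omega_l^2-\omega^2)(\omega_l^2+\omega^2+2x^2-2y^2),
\]
which is nonnegative because $\omega_l^2+\omega^2\ge2\pi^2>2y^2$.

For (P3), let $\Delta=0$ and $w_0=\dots=w_{p-1}=0$. By (P1), the exponential polynomial $\int_0^tw$ vanishes at all nonnegative integers. By~\eqref{eq:nyquist}, distinct exponents $\lambda_i$ give distinct numbers $\ee^{\lambda_i}$. Hence it vanishes identically, and $\bm\varphi(0)=\bm0$.
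\qed
\end{pf}

\section{Linear Internal-Model Controller}\label{sec:linear}

The design is an $H_\infty$ small-gain design in the spirit of \cite{Fu2005}. It is carried out on a circle slightly larger than the unit circle, which turns the energy bound into a peak bound.

Fix $\eta\in(0,1]$, let $x=\ee^\eta\beta$, and assume $E=E(x)<\infty$. Put $R=\ee^{\eta/(2p+2)}$. By (P2) and the Fej\'er--Riesz theorem, there are $\mu>0$ and a real polynomial $Q$ of degree at most $p$, with $Q(0)=1$ and no zeros in $|z|\le R$, such that
\begin{align}\label{eq:factor}
\mu^2|Q(z)|^2=x^2|A(z)|^2+\|N(z)\|^2/E^2\qquad\text{for }|z|=R.
\end{align}
The controller applies, through a zero-order hold, the values $u_k$ given by
\begin{align}\label{eq:lincontroller}
(Au)_k=(F\sigma)_k,\qquad F(z)=\frac{(1-z)A(z)-P(z)}{z},\qquad P(z)=\Big(1-\frac z{R^2}\Big)Q(z).
\end{align}
Since $A(0)=P(0)=1$, $F$ is a polynomial of degree at most $p$. The controller is thus causal and has $p$ states. It does not depend on $D$.

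\begin{thm}\label{thm:upper}
Consider the uncoupled case with~\eqref{eq:nyquist} and stepwise gains. Let $\eta\in(0,1]$ and $E(\ee^\eta\beta)<\infty$. Then the controller~\eqref{eq:lincontroller} has the uniform accuracy $3(p+1)\eta^{-3/2}E(\ee^\eta\beta)\,b_0TD$.
\end{thm}
\begin{pf}
Let $V=(xA,N/E)$, a vector-valued polynomial of degree at most $p$. The mean of $\ln\|V\|$ on $|z|=R$ is $\ln\mu$. Its mean on $|z|=1$ is at most zero, by (P2) and~\eqref{eq:bode}. The function $\ln\|z^pV(1/z)\|$ is subharmonic, so its mean on $|z|=1/R$ is at most its mean on $|z|=1$. This gives $\mu\le R^p$.

Put $s_k=\sigma_{k+1}$ and $\delta_k=-\theta_kv_k$ for $k\ge0$, so that $v=u+w+\delta$. From~\eqref{eq:lincontroller} and (P1),
\[
Ps=A\delta+\langle N,\Delta\rangle+\iota ,
\]
where the sequence $\iota$ vanishes for $k>p$ and is uniformly bounded for bounded initial states.

Define $\|y\|_k^2=\sum_{j=0}^kR^{2(j-k)}|y_j|^2$. By Parseval's identity, a causal filter that is analytic in $|z|\le R$ has, in this norm, a gain at most its maximum modulus on $|z|=R$. Let $y=(1-z/R^2)s$. Then \eqref{eq:factor} and the Cauchy--Schwarz inequality yield
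\[
\|y\|_k\le\mu\Big(\frac{\|\delta\|_k^2}{x^2}+\frac{E^2D^2}{1-R^{-2}}\Big)^{1/2}+O(R^{-k}).
\]
On $|z|=R$ we have $|1-z|=R\,|1-z/R^2|$. Hence $\|\delta\|_k\le\beta\|v\|_k\le\beta R\|y\|_k+O(R^{-k})$. Since $\mu\beta R/x\le R^{p+1}\ee^{-\eta}=\ee^{-\eta/2}$, we obtain
\[
\|y\|_k\le\Big(\ee^{-\eta}\|y\|_k^2+\frac{R^{2p}E^2D^2}{1-R^{-2}}\Big)^{1/2}+O(R^{-k}).
\]
Furthermore, $|s_k|=|\sum_jR^{-2j}y_{k-j}|\le(1-R^{-2})^{-1/2}\|y\|_k$. Solving for $\|y\|_k$ gives the uniform accuracy
\[
\frac{R^{p+1}ED}{(R-R^{-1})\sqrt{1-\ee^{-\eta}}}\le\ee^{3\eta/4}(p+1)\eta^{-3/2}ED,
\]
where $R-R^{-1}\ge\eta/(p+1)$ and $1-\ee^{-\eta}\ge\eta\ee^{-\eta/2}$ were used.
\qed
\end{pf}

\begin{rem}\label{rem:deadbeat}
In the nominal case, taking $P=1$ in~\eqref{eq:lincontroller} gives the deadbeat law to which the implicit RESMC reduces near the origin. If the true gain is constant and $g$ times the assumed one, the closed-loop polynomial is $g+(1-g)(1-z)^{p+1}$. For $g>1+1/(2^{p+1}-1)$ it has a zero in $(-1,0)$. Since $z$ is the delay, the origin is then unstable.
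\end{rem}

\section{Control Accuracy of Arbitrary Controllers}\label{sec:limit}

By~\eqref{eq:channel}, a sample tells the controller exactly that $|u_k+w_k-v_k|\le\beta|v_k|$. This interval is arbitrarily short when $v_k$ is small, so the information in one sample is not bounded. We place a log-concave distribution on the disturbances and let the gain always produce an outcome that reveals little. The rest is a volume comparison, as in the data-rate theorem of \cite{Nair2004}.

We use the following facts from \cite{Prekopa1973,Borell1975}. Log-concavity of probability measures is preserved by products, affine maps, weak limits, and conditioning on a convex set of positive probability. A log-concave law on $\mathbb R$ is a point mass or has a density, and its tail function is log-concave.

\subsection{Information in One Sample}

\begin{lem}\label{lem:cell}
For every real log-concave random variable $X$ there is $v\in\mathbb R$ with $\Prob(|X-v|\le\beta|v|)\ge\beta/\ee$.
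\end{lem}
\begin{pf}
A point mass is trivial. Otherwise $\Psi(y)=\Prob(X>y)$ is continuous and log-concave, and by symmetry we may assume $\Psi(0)\ge1/2$. Let $\varrho=(1+\beta)/(1-\beta)$ and $q=\varrho^{-1/(\varrho-1)}$. Choose $y>0$ with $\Psi(y)=q\Psi(0)$. Log-concavity gives $\Psi(\varrho y)\le q^\varrho\Psi(0)=q\Psi(0)/\varrho$. For $v=y/(1-\beta)$ the probability in question is therefore
\[
\Psi(y)-\Psi(\varrho y)\ge\frac{\beta q}{1+\beta}=\beta\exp\Big(-\frac1{2\beta}\int_{1-\beta}^{1+\beta}(1+\ln t)\dd t\Big)\ge\frac\beta\ee ,
\]
by concavity of the logarithm.
\qed
\end{pf}

\subsection{Information in the Disturbance}

We treat two situations together: the uncoupled case, for which we put $\Omega=\pi$, and the band-limited case, for which we put $p=0$. Let $\psi\ge0$ be the Fej\'er kernel with Fourier transform $\hat\psi(\omega)=\max\{1-|\omega|/\Omega,0\}$. It satisfies $\sum_j\psi(t-j)=1$. For parameters $\xi_j,\xi_i'\in[-1,1]$, consider
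\begin{align}\label{eq:test}
\Delta(t)=D\sum_{j\in\mathbb Z}\xi_j\psi(t-j),\qquad w_i=\xi_i'\quad(0\le i<p),\qquad\sigma_0=0.
\end{align}
These disturbances are admissible, and by (P3) they correspond to a bounded set of initial states. By (P1),
\begin{align}\label{eq:ma}
(Aw)_k=\sum_jg_{k-j}\xi_j\quad(k\ge p),\qquad g_i=D\,(B*\psi)(i+1).
\end{align}
The sequence $g_i$, $i\in\mathbb Z$, is absolutely summable. Since $B*\psi$ has its spectrum in $[-\pi,\pi]$, Poisson summation shows that the Fourier series of $g_i$ has the modulus $|\hat g(\omega)|=D|\hat B(\ii\omega)|\hat\psi(\omega)$ for $|\omega|\le\pi$.

Fix $\eta\in(0,1]$ and $\vartheta>0$. Put $\tau^2=\eta/4$, $r^2=3\vartheta^2/(2\eta)$, and
\begin{align}\label{eq:J}
J(\vartheta)=h+\frac1{2\pi}\int_0^\Omega\ln\Big(1+\frac{\eta^4D^2}{144\,\vartheta^2|\chi(\ii\omega)|^2}\Big)\dd\omega .
\end{align}
Given integers $K>p$ and $m\ge0$, call all $\xi'_i$ and the $\xi_j$ with $-m\le j\le K+m$ the \emph{free} parameters. Let $\bm C_{K,m}$ be the covariance matrix of $\bm w=(w_0,\dots,w_{K-1})$ when the free parameters are independent with variance $\tau^2$ and the others are fixed.

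\begin{lem}\label{lem:det}
$\displaystyle\liminf_{m\to\infty}\liminf_{K\to\infty}\frac1{2K}\ln\det(\bm I+\bm C_{K,m}/r^2)\ge J(\vartheta)-\eta/3$.
\end{lem}
\begin{pf}
The matrix $r^2\bm I+\bm C_{K,m}$ is the covariance of $\bm w+\bm n$, where $\bm n$ is independent white noise of variance $r^2$. Replace the entries with $k\ge p$ by $(A(w+n))_k$. This map is triangular with unit diagonal, so it preserves the determinant. Let $\bm C'$ be the covariance of these $K-p$ new entries.

By~\eqref{eq:ma}, $\bm C'$ is the Toeplitz matrix with symbol $\Phi(\omega)=\tau^2|\hat g(\omega)|^2+r^2|A(\ee^{-\ii\omega})|^2$, minus the contribution of the fixed parameters. That contribution has norm at most $\epsilon_m=\tau^2(\sum_{|i|>m}|g_i|)^2$, which tends to zero. The symbol is continuous and positive. Indeed, $A(\ee^{-\ii\omega})=0$ with $|\omega|\le\pi$ forces $\ii\omega=\lambda_i$ and $|\omega|<\pi=\Omega$, and then $\hat g(\omega)\ne0$.

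The parameters $\xi_i'$ occur only in the first $p$ entries, so the Schur complement of $\bm C'$ is at least $\tau^2\bm I$. By Szeg\H{o}'s inequality, an $n\times n$ Toeplitz determinant is at least the $n$-th power of the geometric mean of its positive symbol, see~\cite{Grenander1958}. For large $m$ we thus have
\[
\ln\det(r^2\bm I+\bm C_{K,m})\ge2p\ln\tau+\frac{K-p}{2\pi}\int_{-\pi}^\pi\ln(\Phi-\epsilon_m)\dd\omega .
\]
Using~\eqref{eq:Bhat} and $|1-\ee^{-\ii\omega}|\ge2|\omega|/\pi$, the double limit is at least
\[
\frac1{4\pi}\int_{-\pi}^\pi\ln\frac{\Phi}{r^2}\dd\omega\ge h+\frac1{2\pi}\int_0^\Omega\ln\Big(1+\frac{4\tau^2D^2\hat\psi^2}{\pi^2r^2|\chi(\ii\omega)|^2}\Big)\dd\omega .
\]
Let $\alpha=\min\{1,3\hat\psi/\eta\}$, so that $\hat\psi\ge\alpha\eta/3$. We have $\ln(1+\alpha^2y)\ge\ln(1+y)+2\ln\alpha$ for $y\ge0$, and $\frac1\pi\int_0^\Omega\ln\alpha\dd\omega=-\eta\Omega/(3\pi)\ge-\eta/3$. Finally, $4\tau^2\eta^2/(9\pi^2r^2)=2\eta^4/(27\pi^2\vartheta^2)\ge\eta^4/(144\vartheta^2)$.
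\qed
\end{pf}

\subsection{The Accuracy Limit}

\begin{prop}\label{prop:info}
In both situations, $J(2\beta M)\le L+1+\eta$ holds for every finite $M>\Mstep$, and $J(2\beta M)\le L+\eta$ holds for every finite $M>\Mlin$.
\end{prop}
\begin{pf}
Let $\vartheta=2\beta M$.

\emph{Arbitrary controllers.} Fix a controller whose accuracy is smaller than $M$. Let all parameters in~\eqref{eq:test} be independent, each with the law $\mathcal N(0,\tau^2)$ conditioned on $[-1,1]$. The parameter space $\mathcal X_0$ is compact in the product topology. Each $w_k$ is a continuous linear function on it, and $(w_0,\dots,w_k)$ has a log-concave law.

We construct numbers $v_0,v_1,\dots$ and sets $\mathcal X_0\supset\mathcal X_1\supset\cdots$ recursively. The increments $v_0,\dots,v_{k-1}$ determine $\sigma_0,\dots,\sigma_k$, and hence the mean input $u_k$ of the controller. Choose $v_k$ by Lemma~\ref{lem:cell}, applied to $u_k+w_k$ conditioned on $\mathcal X_k$, and put
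\[
\mathcal X_{k+1}=\mathcal X_k\cap\{|u_k+w_k-v_k|\le\beta|v_k|\}.
\]
The lemma applies because $\mathcal X_k$ restricts $(w_0,\dots,w_{k-1})$ to a box. It follows that $\Prob(\mathcal X_K)\ge(\beta/\ee)^K$.

The sets $\mathcal X_k$ are compact, nonempty and nested, so they have a common point. For this disturbance, \eqref{eq:channel} holds for all $k$ with suitable $\theta_k$. Thus the $v_k$ are the increments of one actual closed-loop trajectory, and $\limsup_k|v_k|<2M$. Let $\bm c$ have the entries $v_k-u_k$, $0\le k<K$. For large $K$ we get $\|\bm w-\bm c\|^2\le K\vartheta^2$ on all of $\mathcal X_K$, and so
\[
\Prob(\mathcal X_K)\le\ee^{K\eta/3}\,\Ex\exp\big(-\|\bm w-\bm c\|^2/(2r^2)\big).
\]
Condition on the parameters that are not free. By Chebyshev's inequality, the density of each free parameter is at most $(1-\tau^2)^{-1}\le\ee^{\eta/3}$ times the density of $\mathcal N(0,\tau^2)$. For a Gaussian vector with covariance $\bm C$ and any mean, the above expectation is at most $\det(\bm I+\bm C/r^2)^{-1/2}$. Therefore
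\[
(\beta/\ee)^K\le\ee^{(2K+p+2m+1)\eta/3}\det(\bm I+\bm C_{K,m}/r^2)^{-1/2},
\]
and Lemma~\ref{lem:det} gives the first claim.

\emph{Linear controllers.} Here we use the familiar representation of a random gain as additive white noise, cf.~\cite{Elia2005}. Fix a linear controller whose uniform accuracy is smaller than $M$. Let all parameters be $\pm\tau$ with equal probability, and let $\theta_k=\pm\beta$ with probabilities $(1\pm\beta)/2$, all independently. The covariance $\bm C$ of $\bm w$ satisfies $\bm C\succeq\bm C_{K,m}$. It is positive definite by~\eqref{eq:ma}, since $\hat g\not\equiv0$.

We have $\Ex[1/(1+\theta_k)]=1$. Hence $\delta_k=v_k-u_k-w_k$ has mean zero given all parameters and $\theta_0,\dots,\theta_{k-1}$. Moreover, $|\delta_k|=\beta|v_k|$. The covariance of $\bm w+\bm\delta$ is thus $\bm C+\bm\Sigma$ with $\bm\Sigma=\beta^2\operatorname{diag}(\Ex v_k^2)$. By linearity and causality, $(v_0,\dots,v_{K-1})$ is the image of $\bm w+\bm\delta$ under a triangular matrix with unit diagonal. Hadamard's inequality gives
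\[
\det(\bm C+\bm\Sigma)\le\prod_{k<K}\Ex v_k^2=\beta^{-2K}\det\bm\Sigma .
\]
In particular, $\bm\Sigma$ is positive definite. By uniformity, $\beta^2\Ex v_k^2\le\vartheta^2\le r^2$ for all large $k$. Thus $\bm\Sigma\preceq r^2\bm H$ with a diagonal $\bm H\succeq\bm I$ whose determinant is bounded in $K$. Since $\det(\bm I+\bm\Sigma^{-1}\bm C)$ decreases in $\bm\Sigma$,
\[
\beta^{-2K}\ge\det(\bm I+\bm\Sigma^{-1}\bm C)\ge\frac{\det(\bm H+\bm C/r^2)}{\det\bm H}\ge\frac{\det(\bm I+\bm C_{K,m}/r^2)}{\det\bm H}.
\]
Lemma~\ref{lem:det} gives the second claim.
\qed
\end{pf}

We can now state the main result.

\begin{thm}\label{thm:main}
Consider the uncoupled case with~\eqref{eq:nyquist}. For all $\beta\in(0,1)$ and $\eta\in(0,1]$,
\begin{align}\label{eq:main}
\frac{\eta^2}{200}\,E\big(\ee^{-1-\eta}\beta\big)\le\frac{\Mstep}{b_0TD}\le\frac{\Mlin}{b_0TD}\le\frac{3(p+1)}{\eta^{3/2}}\,E\big(\ee^{\eta}\beta\big).
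\end{align}
For $\Mlin$, the lower bound holds with $E(\ee^{-\eta}\beta)$ in place of $E(\ee^{-1-\eta}\beta)$.
\end{thm}
\begin{pf}
The upper bound is Theorem~\ref{thm:upper}. Let $M>\Mstep$ be finite and $x=\ee^{-1-\eta}\beta$. Then $J(2\beta M)$ is the left-hand side of~\eqref{eq:bode} at $E=24\ee^{1+\eta}M/(\eta^2D)$, and by Proposition~\ref{prop:info} it is at most $\ln(1/x)$. Hence $x<\ee^{-h}$ and $E(x)\le24\ee^{2}M/(\eta^2D)\le200M/(\eta^2D)$. For $\Mlin$, use $x=\ee^{-\eta}\beta$.
\qed
\end{pf}

\begin{rem}
The constants in~\eqref{eq:main} do not depend on the modes, on $T$, or on $\beta$. Whatever any controller achieves under the uncertainty $\beta$ is achieved, up to the factor $600(p+1)\eta^{-7/2}$, by the linear controller~\eqref{eq:lincontroller} under the uncertainty $\ee^{-1-2\eta}\beta$ with the same $b_0$. This bounds the possible benefit of switching, adaptation and probing.
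\end{rem}

\subsection{Consequences}\label{sec:consequences}

Choosing $\eta$ small in Theorem~\ref{thm:main} locates the largest sampling time for which exponentially growing disturbances can be rejected.

\begin{cor}\label{cor:threshold}
In the uncoupled case with~\eqref{eq:nyquist}, $\Mlin$ is finite if $h<L$ and infinite if $h>L$. If $h>L+1$, no controller has a finite accuracy, even for stepwise gains.
\end{cor}

The next corollary shows what replaces the accuracy $T^{p+1}D$ of the RESMC.

\begin{cor}\label{cor:nominal}
In the nominal case with $p\ge L+2$,
\begin{align}
\frac1{200p^2}\Big(\frac{p}{\pi(L+1)}\Big)^p\le\frac{\beta\,\Mstep}{b_0T^{p+1}D}\le\frac{13(p+1)^{5/2}}{L^{3/2}}\Big(\frac{p}{\pi L}\Big)^p .
\end{align}
\end{cor}
\begin{pf}
With $y=\ln(1/x)$ and $\omega_*=(xE(x))^{-1/p}$, equation~\eqref{eq:bode} reads $2\pi y=\int_0^\pi\ln(1+(\omega_*/\omega)^{2p})\dd\omega$. Dropping the $1$ gives $y>\frac p\pi\min\{\omega_*,\pi\}$. Extending the range of integration and using
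\begin{align}\label{eq:integral}
\int_0^\infty\ln(1+t^{-2p})\dd t=\frac{\pi}{\sin(\pi/2p)}
\end{align}
gives $\omega_*\ge2y\sin(\pi/2p)$. By concavity of $\ln(\sin t/t)$, we have $(\frac{2p}\pi\sin\frac\pi{2p})^p\ge\frac2\pi$. Hence
\[
\frac1x\Big(\frac p{\pi y}\Big)^p\le E(x)\le\frac{\pi}{2x}\Big(\frac p{\pi y}\Big)^p\qquad\text{for }0<y\le p.
\]
Insert this in~\eqref{eq:main}, with $\eta=(L+1)/p$ on the left and $\eta=L/(p+1)$ on the right, and use $(1+1/p)^p\le\ee$.
\qed
\end{pf}

With a known gain and $\Omega T<1$, the RESMC rejects a band-limited disturbance to any desired accuracy if $p$ is large enough. This is no longer possible for any $\beta>0$.

\begin{cor}\label{cor:band}
In the band-limited case,
\begin{align}
\frac{\Mstep}{b_0TD}\ge\frac{(\beta/\ee)^{\kappa-1}}{200\kappa^2},\qquad\frac{\Mlin}{b_0TD}\ge\frac{\beta^{\kappa-1}}{200\kappa^2}.
\end{align}
Conversely, $\Mlin/(b_0TD)=O(\kappa^6\beta^\kappa)$ as $\kappa\to\infty$ with $\beta$ fixed.
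\end{cor}
\begin{pf}
We have $J(2\beta M)\ge\kappa^{-1}\ln(\eta^2D/(24\beta M))$. The lower bounds follow from Proposition~\ref{prop:info} with $\eta=1/\kappa$.

For the converse, let $p=\lceil\kappa^2\rceil$ and let $\chi$ be the Butterworth polynomial with $|\chi(\ii\omega)|^2=\Omega^{2p}+\omega^{2p}$. It satisfies~\eqref{eq:nyquist} and $h=0$. On $|t|\le1+1/p$, the polynomial $\Omega^{-p}\chi(\ii\Omega t)$ is bounded by $3$, and by Markov's inequality its derivative is bounded by $3p^2$. Multiply it by the trapezoid that equals one for $|t|\le1+1/(2p)$ and vanishes for $|t|\ge1+1/p$, and call the product $\Upsilon$. By the Carlson--Beurling inequality, the inverse Fourier transform of $\Upsilon$ has $L^1$-norm at most $(\|\Upsilon\|_2\|\Upsilon'\|_2)^{1/2}=O(p)$. Every admissible $w$ thus satisfies $|\chi(\mathrm d/\mathrm dt)w|\le D'$ with $D'=O(p)\Omega^pD$.

Apply Theorem~\ref{thm:upper} to this model with $\eta=1/\kappa$. Let $x=\ee^\eta\beta$ and $Y=1/(xE(x)\Omega^p)$. Extending the integral in~\eqref{eq:bode} to $(0,\infty)$ and using~\eqref{eq:integral} gives
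\[
\kappa L-1\le\frac{\pi\big((1+Y^2)^{1/(2p)}-1\big)}{2\sin(\pi/2p)} .
\]
Since $p\ge\kappa^2$, this implies $\ln Y\ge\kappa L-O(1)$. The accuracy is therefore $3(p+1)\kappa^{3/2}E(x)D'=O(\kappa^{11/2}\beta^\kappa)D$.
\qed
\end{pf}

\section{Relay Controller for Measurable Gains}\label{sec:relay}

The lower bounds on $\Mstep$ also bound $\Mmeas$, but Theorem~\ref{thm:upper} requires stepwise gains. We now allow measurable gains and the coupled system~\eqref{eq:plant},~\eqref{eq:model}, and we return to the original units.

\begin{rem}
A zero-order hold cannot be used here. Take the nominal case with $p\ge2$ and $w(t)=\gamma t$. For every constant $u_k$, the integral of $|u_k+w|$ over a sampling interval is at least $|\gamma|T^2/4$. A gain that switches with the sign of $u_k+w$ can therefore enforce $|\sigma_{k+1}-\sigma_k|\ge(b_M-b_m)|\gamma|T^2/8$ at every step, and $\gamma$ is arbitrary.
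\end{rem}

\subsection{Extrapolation with Small Noise Gain}

The controller extrapolates the disturbance from $p$ widely spread past intervals. Quadratically spaced nodes were used for this purpose in one-bit quantization by \cite{Gunturk2003}. We replace each node by a cluster whose size grows with $L$. Assume $p\ge L+1$ and let
\begin{align}
\ell=\max\Big\{1,\Big\lfloor\frac{L+1}5\Big\rfloor\Big\},\qquad\Gamma=45^{\ell-1},\qquad x_\nu=1+i+400\ell j^2,
\end{align}
where $\nu=j\ell+i$ runs through $0,\dots,p-1$ and $0\le i<\ell$.

\begin{lem}\label{lem:nodes}
Let $t_\nu\in[-x_\nu,-x_\nu+\frac12]$, and let $l_\nu$ be the Lagrange polynomials of these nodes. For $t\in[0,1]$,
\[
\sum_\nu|l_\nu(t)|\le1.04\,\Gamma,\qquad l_0(t)\ge1,\qquad\prod_\nu(t-t_\nu)\le p!\,(402p/\ell)^p .
\]
\end{lem}
\begin{pf}
The bound on $l_0$ holds because $t>t_0>t_\nu$ for $\nu\ge1$. We have $t-t_\nu\le\ell(2+400j^2)$. This is at most $402\nu^2/\ell$ for $j\ge1$, while $t-t_\nu\le\nu+2$ for $j=0$. In both cases $t-t_\nu\le402(\nu+1)p/\ell$, which gives the bound on the product.

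Nodes of the same cluster are at least $|i-i'|/2$ apart. Nodes of different clusters are at least $\ell(400|j^2-j'^2|-1)$ apart. With $n$ the index of the last cluster, it follows that
\[
|l_\nu(t)|\le\frac{\big(2\ell(2+400j^2)\big)^{\ell-1}}{i!\,(\ell-1-i)!}\,\Pi_j^\ell,\qquad\Pi_j=\prod_{0\le j'\le n,\ j'\ne j}\frac{2+400j'^2}{400|j^2-j'^2|-1}.
\]
This remains true if the last cluster is incomplete, since completing it only adds factors that are at least one.

The terms $-1$ in the denominators, and the terms $2$ in the numerators with $j'\ge1$, together enlarge $\Pi_j$ by a factor of at most $\exp(\pi^2/1200+\pi^2/1197)<1.02$. For $j\ge1$,
\[
\prod_{1\le j'\le n,\ j'\ne j}\frac{j'^2}{|j^2-j'^2|}=\frac{2\,(n!)^2}{(n-j)!\,(n+j)!}\le2 .
\]
Hence $\Pi_0\le1.02$ and $\Pi_j\le0.0102/j^2$ for $j\ge1$. It follows that $(2+400j^2)\Pi_j\le4.11$ and $\sum_j\Pi_j\le1.04$. Summing over $i$ and using $\ell^{\ell-1}/(\ell-1)!\le\ee^{\ell-1}$, cluster $j$ contributes at most $(4\ee\cdot4.11)^{\ell-1}\Pi_j\le\Gamma\Pi_j$.
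\qed
\end{pf}

\subsection{Controller and Accuracy}

Cycle $k$ is the interval $[2kT,(2k+2)T)$, and $\av_k$ denotes the mean over its first half. The controller stores estimates $\tilde w_k$ of $\av_kw$ and a relay level $\rho$. Put $q=b_m/b_M$ and
\[
n_x=x_{p-1},\qquad n_c=n_x+\lceil2/q\rceil,\qquad G=4\Gamma b_MT/q,\qquad\rho_\infty=50D(804pT/\ell)^p .
\]
In the first $n_x$ cycles, $u=0$ and $\tilde w_k=0$. In each later cycle $k$, let $\hat w$ be the solution of $\chi(\mathrm d/\mathrm dt)\hat w=0$ with $\av_{k-x_\nu}\hat w=\tilde w_{k-x_\nu}$ for all $\nu$. The control law is
\begin{align}
u(t)&=-\hat w(t)-\begin{cases}0&\text{in the first half of the cycle},\\ \sigma_{2k+1}/(b_MT)&\text{in the second half},\end{cases}\label{eq:relayu}\\
\tilde w_k&=\av_k\hat w+\begin{cases}\frac\rho2\sign(\sigma_{2k+1}-\sigma_{2k})&\text{if }L<4,\\ (\sigma_{2k+1}-\sigma_{2k})/(b_0T)&\text{if }L\ge4.\end{cases}\label{eq:relayw}
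\end{align}
Thus the update is a relay unless the gain is known very precisely.

The level is adjusted by zooming, as in \cite{Brockett2000}. A \emph{reset} at the start of cycle $k$ sets $\rho=\ee^{k^2}(\rho_\infty+U_k)$, where $U_k$ is the supremum of all previous values of $|u|$ and $|\tilde w_j|$. Cycle $n_x$ starts with a reset. At the start of each later cycle, two steps are performed:
\begin{enumerate}
\item If $n_c$ cycles have passed since the last reset or reduction, reduce $\rho$ to $\max\{0.7\rho,\rho_\infty\}$.
\item If now $|\sigma_{2k}|>G\rho$ or $|\sigma_{2k-1}|>2G\rho$, reset.
\end{enumerate}
The controller uses neither $a$ nor $\bm f$.

\begin{thm}\label{thm:relay}
There is an absolute constant $c$ with the following property. Consider~\eqref{eq:plant},~\eqref{eq:model} with measurable gains and $p\ge L+1$. For all sufficiently small $T$, and in the nominal case for all $T>0$, the controller~\eqref{eq:relayu},~\eqref{eq:relayw} is well defined and has the accuracy
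\begin{align}
\frac{b_M^2}{b_m}\Big(\frac{c\,p}{L+1}\Big)^pT^{p+1}D .
\end{align}
\end{thm}
\begin{pf}
The terms $O(T)$ below depend on the system data but not on $k$, $\rho$ or the trajectory. They are zero in the nominal case.

\emph{Step 1: interpolation.} Let $g$ satisfy $|\chi(\mathrm d/\mathrm dt)g|\le D'$ on the cycles $k-n_x,\dots,k$. Let $|g|\le\rho'$ at one point of the first half of each cycle $k-x_\nu$. These $p$ points are at least $T$ apart. With $Y=T^p\|g^{(p)}\|_\infty$, Taylor's formula and Lagrange interpolation bound $T^j\|g^{(j)}\|_\infty$, $j<p$, by a constant times $\rho'+Y$. The differential equation then gives $Y\le T^pD'+O(T)(\rho'+Y)$. For small $T$ this yields
\begin{align}\label{eq:Y}
Y\le T^pD'+O(T)(\rho'+T^pD').
\end{align}
For $D'=\rho'=0$ we get $g=0$. A continuous function attains its mean, so the $p$ linear conditions on $\hat w$ have a unique solution.

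\emph{Step 2: prediction error.} Let $\zeta_j=\av_jw-\tilde w_j$. We say that $\mathcal H_k(\rho)$ holds if $|\sigma_{2k}|\le G\rho$ and if $|\zeta_j|\le\rho$ and $|\sigma(t)|\le2G\rho$ in the cycles $j=k-n_x,\dots,k-1$. Assume $\mathcal H_k(\rho)$ for the current level $\rho\ge\rho_\infty$. Consider times $t$ in cycle $k$ up to which $|\sigma|\le2G\rho$ continues to hold.

The error $\varepsilon=w-\hat w$ takes the value $\zeta_{k-x_\nu}$ at some point of the first half of cycle $k-x_\nu$. Write $\varepsilon=g+g_1$, where $g_1$ is the response of~\eqref{eq:model} to $\bm f\sigma$ alone, starting from the zero state at the beginning of cycle $k-n_x$. Then $g_1=O(T)\rho$ up to time $t$, and $\chi(\mathrm d/\mathrm dt)g=\Delta$. Apply the Lagrange formula with remainder to $g$, with time measured in cycles. Lemma~\ref{lem:nodes} and~\eqref{eq:Y} give
\[
\Big|\varepsilon(t)-\sum_\nu l_\nu\big(\tfrac t{2T}-k\big)\zeta_{k-x_\nu}\Big|\le D(804pT/\ell)^p+O(T)\rho\le(0.02+O(T))\rho .
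\]
Let $\bar\varepsilon=\varepsilon+a\sigma/b$. Since $G$ is proportional to $T$, we have $\bar\varepsilon-\varepsilon=O(T)\rho$. For small $T$, therefore,
\begin{align}\label{eq:eps}
|\varepsilon|,|\bar\varepsilon|\le1.1\,\Gamma\rho,\qquad|\bar\varepsilon-\varepsilon|\le0.1\rho .
\end{align}
If $\ell=1$, then $|l_0-1|+\sum_{\nu\ge1}|l_\nu|\le0.04$ by Lemma~\ref{lem:nodes}, and we also have
\begin{align}\label{eq:eps1}
|\varepsilon-\zeta_{k-1}|,\ |\bar\varepsilon-\zeta_{k-1}|\le0.1\rho .
\end{align}

\emph{Step 3: sliding variable.} In the first half of the cycle $\dot\sigma=b\bar\varepsilon$, and in the second half $\dot\sigma=b\bar\varepsilon-b\sigma_{2k+1}/(b_MT)$. By~\eqref{eq:eps}, the term $b\bar\varepsilon$ contributes at most $2.2\,\Gamma b_MT\rho=0.55\,qG\rho$ in total. Hence $|\sigma(t)|\le|\sigma_{2k}|+0.55\,G\rho<2G\rho$. By continuity, Step~2 is valid on the whole cycle, and
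\begin{align}\label{eq:contract}
|\sigma_{2k+2}|\le(1-q)|\sigma_{2k}|+0.55\,qG\rho .
\end{align}

\emph{Step 4: new estimate.} We show $|\zeta_k|\le0.7\rho$. Let $L<4$, so that $\ell=1$. If $\sigma_{2k+1}>\sigma_{2k}$, then $\bar\varepsilon$ is positive somewhere in the first half. By~\eqref{eq:eps1}, $\zeta_{k-1}\ge-0.1\rho$ and $\av_k\varepsilon\in[-0.2\rho,1.1\rho]$. Thus $\zeta_k=\av_k\varepsilon-\rho/2\in[-0.7\rho,0.6\rho]$. A negative increment is symmetric, and a zero increment gives $|\zeta_k|\le0.2\rho$.

Let $L\ge4$. Then $\beta\le\ee^{1-5\ell}$, so $\beta\Gamma\le\ee^{-4}$. We have $\zeta_k=\av_k(\varepsilon-b\bar\varepsilon/b_0)$ and $|b/b_0-1|\le\beta/(1-\beta)$. By~\eqref{eq:eps}, $|\zeta_k|\le0.1\rho+1.1\,\Gamma\rho\,\beta/(1-\beta)\le0.7\rho$.

\emph{Step 5: convergence.} Steps 3 and 4 show that $\mathcal H_k(\rho)$ implies $\mathcal H_{k+1}(\rho)$. By~\eqref{eq:contract}, after $\lceil2/q\rceil$ cycles at level $\rho$ we have $|\sigma_{2k}|\le(0.55+\ee^{-2})G\rho\le0.7G\rho$, and from then on $|\sigma(t)|\le1.25\,G\rho$. After $n_c$ cycles, $\mathcal H(0.7\rho)$ therefore holds. Consequently, once $\mathcal H_k(\rho)$ holds directly after a reset, it holds at the current level forever, and no further reset occurs.

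By Gronwall's inequality, $\sigma$, $w$ and the $\zeta_j$ are bounded up to time $2kT$ by $C\ee^{Ck}(1+U_k)$, where $C$ may depend on the initial state but not on $k$. A reset at a sufficiently large $k$ thus establishes $\mathcal H_k(\rho)$. Hence there are only finitely many resets. After the last one, $\rho$ reaches $\rho_\infty$ in finite time, and the reset test shows that all later samples are bounded by
\[
2G\rho_\infty=400\,\Gamma\,\frac{b_M^2}{b_m}\,TD\,(804pT/\ell)^p .
\]
The claim follows from $\ell\ge(L+1)/10$ and $\Gamma\le45^p$.
\qed
\end{pf}

\begin{cor}\label{cor:meas}
Fix $b_m$, $b_M$, $T$ and $D$. In the nominal case,
\begin{align}
\frac1{\pi(L+1)}\le\liminf_{p\to\infty}\frac{\Mmeas^{1/p}}{pT}\le\limsup_{p\to\infty}\frac{\Mmeas^{1/p}}{pT}\le\frac c{L+1}.
\end{align}
In the band-limited case, $\Mmeas=O((\beta/\ee)^{c'\kappa})$ as $\kappa\to\infty$, with the absolute constant $c'=1/(\pi\ee c)$.
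\end{cor}
\begin{pf}
The first claim combines Corollary~\ref{cor:nominal} and Theorem~\ref{thm:relay}. For the second, Bernstein's inequality gives $|w^{(p)}|\le\Omega^pD$. Theorem~\ref{thm:relay} with $p=\lfloor c'\kappa(L+1)\rfloor$ then yields the accuracy $\ee^{-p}TD\,b_M^2/b_m$.
\qed
\end{pf}

\begin{rem}
The additive constant that separates nonlinear from linear controllers in Proposition~\ref{prop:info} cannot be replaced by zero. By Corollary~\ref{cor:band}, the best linear accuracy decays in $\kappa$ at the exponential rate $L$, which tends to zero as $b_M/b_m\to\infty$. The relay keeps a rate of at least $c'$, because the sign of an increment does not depend on the size of the gain. For $L<c'$ it therefore outperforms every linear controller with uniform accuracy by a factor exponential in $\kappa$. The constant $c$ obtained here is large, and no attempt was made to optimize it.
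\end{rem}

\section{Examples}\label{sec:examples}

The following numbers are evaluations of the proved bounds for stepwise gains with a tolerance of $10\,\%$, i.e., $\beta=0.1$ and $L\approx2.30$.

First consider the integrator chain with $p=6$ that was simulated by \cite{Andritsch2026}. By Remark~\ref{rem:deadbeat}, the deadbeat loop is unstable once the gain exceeds its assumed value by $0.8\,\%$. The controller~\eqref{eq:lincontroller} has the same number of states, tolerates the full uncertainty, and keeps an accuracy proportional to $T^7D$. For growing $p$, Corollary~\ref{cor:nominal} places the best constant in front of $b_0T^{p+1}D$ between $(p/10.4)^p$ and $(p/7.2)^p$, up to factors polynomial in $p$.

Next consider an uncoupled model with a single real mode $\lambda>0$. By Corollary~\ref{cor:threshold}, a finite accuracy is attainable for $\lambda T<2.30$ and impossible for $\lambda T>3.31$.

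Finally, consider band-limited disturbances. By Corollary~\ref{cor:band}, each unit of the oversampling ratio asymptotically improves the best linear accuracy by $20$\,dB. No controller gains more than $28.7$\,dB per unit.

\section{Conclusion}\label{sec:conclusion}

For stepwise uncertain gains and uncoupled models with modes below the Nyquist frequency, the integral~\eqref{eq:bode} determines the best accuracy of all sampled-data controllers, within the factors of Theorem~\ref{thm:main}. In particular, a higher model order cannot replace faster sampling. For band-limited disturbances, the attainable number of correct digits is asymptotically proportional to the oversampling ratio times $\ln(\ee/\beta)$, up to absolute constants, and this also holds for measurable gains.

Three questions remain open: the exact rate of nonlinear controllers between $L$ and $L+1$, the sharp constant for measurable gains, and a lower bound for a given nonzero coupling. The lower bounds use gains that change from one sample to the next and make no claim about constant unknown gains.

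\begin{thebibliography}{99}

\bibitem[Andritsch et~al.(2026)]{Andritsch2026}
Andritsch, B., Koch, S., Moreno, J.A., 2026. Model-based disturbance rejection via sliding-mode control: Continuous-time formulation and proper implicit discretization. arXiv:2610.02890.

\bibitem[Borell(1975)]{Borell1975}
Borell, C., 1975. Convex set functions in $d$-space. Periodica Mathematica Hungarica 6, 111--136.

\bibitem[Brockett and Liberzon(2000)]{Brockett2000}
Brockett, R.W., Liberzon, D., 2000. Quantized feedback stabilization of linear systems. IEEE Transactions on Automatic Control 45, 1279--1289.

\bibitem[Castillo et~al.(2018)]{Castillo2018}
Castillo, I., Fridman, L., Moreno, J.A., 2018. Super-twisting algorithm in presence of time and state dependent perturbations. International Journal of Control 91, 2535--2548.

\bibitem[Ding et~al.(2019)]{Ding2019}
Ding, J., Peres, Y., Ranade, G., Zhai, A., 2019. When multiplicative noise stymies control. Annals of Applied Probability 29. arXiv:1612.03239.

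\bibitem[Elia(2005)]{Elia2005}
Elia, N., 2005. Remote stabilization over fading channels. Systems \& Control Letters 54, 237--249.

\bibitem[Elia and Mitter(2001)]{Elia2001}
Elia, N., Mitter, S.K., 2001. Stabilization of linear systems with limited information. IEEE Transactions on Automatic Control 46, 1384--1400.

\bibitem[Fu and Xie(2005)]{Fu2005}
Fu, M., Xie, L., 2005. The sector bound approach to quantized feedback control. IEEE Transactions on Automatic Control 50, 1698--1711.

\bibitem[Grenander and Szeg\H{o}(1958)]{Grenander1958}
Grenander, U., Szeg\H{o}, G., 1958. Toeplitz Forms and Their Applications. University of California Press.

\bibitem[G\"unt\"urk(2003)]{Gunturk2003}
G\"unt\"urk, C.S., 2003. One-bit sigma-delta quantization with exponential accuracy. Communications on Pure and Applied Mathematics 56, 1608--1630.

\bibitem[Levant(1993)]{Levant1993}
Levant, A., 1993. Sliding order and sliding accuracy in sliding mode control. International Journal of Control 58, 1247--1263.

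\bibitem[Levant(2003)]{Levant2003}
Levant, A., 2003. Higher-order sliding modes, differentiation and output-feedback control. International Journal of Control 76, 924--941.

\bibitem[Martins and Dahleh(2008)]{Martins2008}
Martins, N.C., Dahleh, M.A., 2008. Feedback control in the presence of noisy channels: ``Bode-like'' fundamental limitations of performance. IEEE Transactions on Automatic Control 53, 1604--1615.

\bibitem[Nair and Evans(2004)]{Nair2004}
Nair, G.N., Evans, R.J., 2004. Stabilizability of stochastic linear systems with finite feedback data rates. SIAM Journal on Control and Optimization 43, 413--436.

\bibitem[Pr\'ekopa(1973)]{Prekopa1973}
Pr\'ekopa, A., 1973. On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum (Szeged) 34, 335--343.

\bibitem[Ranade and Sahai(2019)]{Ranade2019}
Ranade, G., Sahai, A., 2019. Control capacity. IEEE Transactions on Information Theory 65. arXiv:1701.04187.

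\bibitem[Seeber and Andritsch(2025)]{SeeberAndritsch2025}
Seeber, R., Andritsch, B., 2025. Proper implicit discretization of the super-twisting controller---without and with actuator saturation. Automatica 173, 112027.

\bibitem[Zapf et~al.(2026)]{Zapf2026}
Zapf, M., Andritsch, B., Fridman, L., Horn, M., 2026. Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863.

\end{thebibliography}

\end{document}
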